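# Optimal estimates of the diffusion constant from one trajectory in a medium with independent random barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracked particle usually moves through a disordered medium whose statistics are unknown. We determine how accurately one trajectory of duration $T$ gives the ensemble averaged diffusion constant in the standard lattice model of such a medium. The jump rates are symmetric, independent and identically distributed, with an arbitrary unknown law on a known interval $[\lambda,\Lambda]$, $0<\lambda<\Lambda$, and the walk is observed exactly in continuous time. The smallest worst-case mean square error is of order $T^{-1/2}$ in dimension $d=1$, $\ln T/T$ for $d=2$, and $1/T$ for $d\ge3$. For $d=1,2$ we find the exact local minimax constant and an estimator attaining it. This estimator is asymptotically as accurate as if the rates of all bonds touched by the particle were known. For $d\ge3$, no fit of one-time or two-time square displacements with deterministic weights attains the optimal order.

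PACS numbers: 05.40.Fb, 02.50.Tt

---

Tracking a single particle replaces an ensemble by one long record. The diffusion constants read from such records scatter widely, whether the particle moves along DNA [1], in a membrane [2] or in the cytoplasm [3]. Part of this scatter is thermal. Another part arises because each particle meets a different piece of the medium.

The thermal part is well understood. Boyer, Dean, Mejía-Monasterio and Oshanin [4] asked for the best way to recover the ensemble value $D$ from one trajectory, and took pure Brownian motion as a benchmark. They showed that the best weighted fit of the one-time square displacement has relative variance asymptotic to $4/(d\ln T)$. Methods using two times reach the order $1/T$ [5]. The effect of disorder on one-time fits was examined in [6].

In a disordered medium the question is harder. The constant $D$ is a long-time quantity, so short time lags are biased while long ones are noisy. For $d\ge2$ there is in general no closed formula for $D$ in terms of the disorder. For $d\ge3$ the particle spends only a time of order one near each bond it meets, and does not learn its rate. How accurately can $D$ then be found, by any method at all?

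In this paper we answer this question for the random barrier, or random conductance, model [7]. The bonds $e$ of $\mathbb Z^d$ carry independent rates $a_e$ with a common law $\nu$. All that is known of $\nu$ is that it belongs to the set $\mathcal P$ of probability laws on $[\lambda,\Lambda]$. The particle starts at $X_0=0$ and crosses each adjacent bond $e$ at rate $a_e$. We observe $(X_t)_{t\le T}$, with $T\ge3$, and wish to estimate

$$D(\nu)=\lim_{t\to\infty}\frac{\mathbb E_\nu\{X_t^2\}}{2dt}.\tag{1}$$

Here $\mathbb E_\nu$ averages over both the medium and the walk. The answer involves

$$r=\sqrt T\quad(d=1),\qquad r=T/\ln T\quad(d=2),\qquad r=T\quad(d\ge3),\tag{2}$$

which is the order of the number $V$ of visited sites. A bond is *touched* if one of its ends has been visited. The number $R$ of touched bonds satisfies $V\le R\le2dV$.

Our estimator fits waiting times. The *exposure* $\ell_e$ of a bond is the time spent so far at its two ends. Let $\tau_e$ be the exposure at which it is first crossed; for an uncrossed bond we know only that $\tau_e>\ell_e$. The probability that $\tau_e>t$ is

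$$S_\nu(t)=\int e^{-at}\,\nu(da).\tag{3}$$

At time $T$, let $Y(t)$ count the bonds with $\min(\tau_e,\ell_e)\ge t$, and let $A(t)$ count those with $\tau_e\le\min(t,\ell_e)$. Form the Nelson–Aalen curve [8] $\hat H(t)=\int_0^t dA/Y$, and choose measurably a law $\hat\nu\in\mathcal P$ minimizing

$$\Delta(\mu)=\max_{j=1,2,\dots}\frac{\sqrt{Y(j)}}{j^2}\,\sup_{t\le j}\big|\hat H(t)+\ln S_\mu(t)\big|.\tag{4}$$

A minimizer exists because $\Delta$ is continuous on the weakly compact set $\mathcal P$. Our estimate is $\hat D=D(\hat\nu)$. Below, $c$ and $C$ are positive constants depending only on $d,\lambda,\Lambda$ and on any subscripts.

**Theorem 1.** *In every dimension, with the infimum taken over all functions $D_f$ of the trajectory,*

$$\frac cr\le\inf_{D_f}\sup_{\nu\in\mathcal P}\mathbb E_\nu\{(D_f-D(\nu))^2\}\le\sup_{\nu\in\mathcal P}\mathbb E_\nu\{(\hat D-D(\nu))^2\}\le\frac Cr.\tag{5}$$

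For $d=1,2$ the constant can also be found. Define the response of $D$ to dilute bonds of rate $a$, and its variance, by

$$\psi_\nu(a)=\frac{d}{ds}D\big((1-s)\nu+s\delta_a\big)\Big|_{s=0},\qquad v=\int\psi_\nu^2\,d\nu.\tag{6}$$

Lemma 1 below shows that $\psi_\nu$ exists, is bounded and has mean zero under $\nu$. For $d=1$ one has $v=D^4\,\mathrm{Var}(1/a)$. Put

$$\mathcal V(\nu)=\frac{7\zeta(3)}{\pi^{5/2}}\frac{v}{\sqrt D}\quad(d=1),\qquad \mathcal V(\nu)=\frac{v}{8\pi D}\quad(d=2),\tag{7}$$

and consider the nearby laws $\nu^\theta=(1+\theta\psi_\nu/\sqrt r)\,\nu$.

**Theorem 2.** *Let $d=1$ or $2$. There is one estimator $\tilde D$ such that, for every $\nu\in\mathcal P$ and uniformly for bounded $\theta$,*

$$r\,\mathbb E_{\nu^\theta}\{(\tilde D-D(\nu^\theta))^2\}\to\mathcal V(\nu)\qquad(T\to\infty).$$

*Conversely, every estimator $D_f$, even one that is given the rates of all touched bonds, satisfies*

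$$\lim_{\Theta\to\infty}\liminf_{T\to\infty}\sup_{|\theta|\le\Theta}r\,\mathbb E_{\nu^\theta}\{(D_f-D(\nu^\theta))^2\}\ge\mathcal V(\nu).$$

The fits of [4], and all linear fits of time averaged square displacements with prescribed lags and weights, have the form

$$D_f=\iint_{[0,T]^2}X_s\cdot X_t\;\omega(ds,dt),\tag{8}$$

where $\omega$ is a deterministic finite signed measure that may depend on $T$.

**Theorem 3.** *For $T\ge C$, every estimator (8) has $\sup_{\nu\in\mathcal P}\mathbb E_\nu\{(D_f-D(\nu))^2\}\ge c\ln T/T$. Hence none of them attains the optimal order when $d\ge3$.*

Two comments place these results. First, inference from one walk in a random environment goes back to Adelman and Enriquez [9]. The quantitative results of [10,11] concern the law of a one-dimensional environment. The numerical methods for $D$ analyzed in [12,13] use either the medium itself or many independent walks. That the number of visited sites governs self-averaging is a classical heuristic [7]. We know of no earlier proof that this precision can be reached for $d\ge2$ when $\nu$ is unknown.

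Second, several tools are borrowed. Lemma 1 is a form of the single-bond formula of effective medium theory [14]; rigorous expansions of this kind are in [15]. The treatment of survival data with two time scales follows the idea of [16], and $\tilde D$ is a one-step correction in the sense of Le Cam. The main new step is Lemma 2. It bounds the sensitivity of $D$ to long waiting times by, essentially, the square root of the probability of staying long enough to observe them. This square root is what is needed to offset the statistical noise.

We use the following known facts. Bonds are oriented along the positive axes, $\nabla$ is the lattice gradient and $\nabla^*$ its adjoint. For a stationary field on bonds we write $\langle f\rangle=\sum_{i=1}^d\mathbb E f_{\{0,\mathbf e_i\}}$.

**(A)** Let $\xi_e=1$ on bonds parallel to the first axis and $\xi_e=0$ otherwise. For $m>0$ let $\phi_m$ be the bounded solution of $m\phi_m+\nabla^*a(\xi+\nabla\phi_m)=0$. As $m\downarrow0$, the field $F^m=\xi+\nabla\phi_m$ converges in mean square to a stationary field $F$, with $\nabla^*(aF)=0$ and $D=\langle aF^2\rangle=\langle a\xi F\rangle\in[\lambda,\Lambda]$. The medium seen from the particle is a stationary reversible process. See [17] and Sec. 2 of [13].

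**(B)** In every medium the return probability satisfies $c\le(1+t)^{d/2}p_t(x,x)\le C$ [18].

**(C)** In almost every medium the rescaled walk converges to Brownian motion with diffusion constant $D$ [19]. For $d=2$, also $4\pi Dt\,p_t(0,0)\to1$ [20].

**(D)** Suppose the log-likelihood ratios of a one-parameter family equal $\theta\Xi_T-\theta^2I_T/2+o_P(1)$, uniformly for bounded $\theta$. Suppose also that under $\theta=0$ the pair $(\Xi_T,I_T)$ converges in law to $(\sqrt I\,\mathcal N,I)$, where $I>0$ is independent of the standard normal variable $\mathcal N$. Then the laws are contiguous, and under $\theta$ the limit is $(\theta I+\sqrt I\,\mathcal N,I)$. For any estimator of $\theta$, the limiting worst-case mean square error, in the sense of Theorem 2, is at least $\mathbb E\{1/I\}$ [21].

We begin with a representation of the walk. Give each bond a Poisson clock $P_e$ of rate $a_e$, which runs only while the particle is at an end of $e$. The particle crosses $e$ whenever this clock rings. Thus $\tau_e$ is the first ring, and $N_e=P_e(\ell_e)$ is the number of crossings. Call $(a_e,P_e)$ the *mark* of $e$.

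Given the medium, the likelihood of a trajectory is $\prod_e a_e^{N_e}e^{-a_e\ell_e}$. Hence, given the trajectory up to a finite stopping time, the marks are independent. The law of $a_e$ is then proportional to $a^{N_e}e^{-a\ell_e}\nu(da)$, and the unused part of $P_e$ is Poisson with rate $a_e$.

List the bonds in the order in which they are touched, breaking ties by a fixed rule. The identity of the $i$th bond and the time at which it is touched depend only on the first $i-1$ marks. So the listed marks are i.i.d., and $R$ is a stopping time for them. For a bounded function $G$ of a mark, put $\Sigma(G)=\sum_{e\text{ touched}}(G_e-\mathbb EG)$. Wald's identities give

$$\mathbb E\,\Sigma(G)=0,\qquad \mathbb E\{\Sigma(G)^2\}=\mathrm{Var}(G)\,\mathbb ER.\tag{9}$$

We also need, for all $p<\infty$,

$$\|V\|_p\le C_p\,r,\qquad \|1/V\|_p\le C_p/r.\tag{10}$$

By (B), $g_T(x)=\int_0^Tp_t(x,x)\,dt$ lies between $cT/r$ and $CT/r$. A site visited before $T$ is occupied for a mean time at least $g_T(x)$ before $2T$. So the mean of $V$ is at most $Cr$ for every medium and starting point. Ordering the first-visit times and using the Markov property gives $\mathbb EV^p\le p!\,(Cr)^p$ for integer $p$. Likewise, the time $O_t$ spent at the site $X_t$ during $[t,T]$ satisfies $\|O_t\|_p\le C_pT/r$. The sum of the squared occupation times equals $2\int_0^TO_t\,dt$, and it is at least $T^2/V$. This proves (10).

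We now compute the response of $D$. For a fixed bond $e$ let $\mathcal E(u)=\sum_{b\ne e}a_b(\nabla_bu)^2$, and define

$$\gamma_e=\inf\{\mathcal E(u):\nabla_eu=1\},\qquad J_e=(a_e+\gamma_e)F_e,\qquad k_\nu(t)=\langle J^2e^{-\gamma t}\rangle.\tag{11}$$

The infimum is over finitely supported $u$. Thus $\gamma_e\le2d\Lambda$ is the conductance of the rest of the network across $e$. By (A), $c\le\langle J^2\rangle\le C$. In particular $k_\nu$ is nonincreasing and bounded by $C$.

**Lemma 1.** *The function $k_\nu(t)$ is jointly continuous in $(\nu,t)$. With $\mu_s=(1-s)\nu+s\mu$,*

$$D(\mu)-D(\nu)=\int_0^1ds\int_0^\infty dt\;k_{\mu_s}(t)\,[S_\nu(t)-S_\mu(t)].\tag{12}$$

*Consequently $\psi_\nu(a)=\int_0^\infty k_\nu(t)[S_\nu(t)-e^{-at}]\,dt$.*

*Proof.* Define $\gamma_e^m$ by adding $m\sum_xu(x)^2$ to $\mathcal E(u)$ in (11). The bond $e$ is a rank-one perturbation of the equation for $\phi_m$. It follows that $(a_e+\gamma_e^m)F_e^m$ equals $\gamma_e^m$ times the value of $F_e^m$ at $a_e=0$. Since $\gamma_e^m\downarrow\gamma_e$, the pair $(\gamma_e,J_e)$ is a function of the rates other than $a_e$.

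Let $a,a'$ be two media such that the pairs $(a_b,a_b')$ are i.i.d. The currents $aF$ and $a'F'$ are orthogonal to $F-\xi$ and to $F'-\xi$. Therefore

$$D'-D=\langle(a'-a)FF'\rangle,\qquad \lambda^2\langle(F'-F)^2\rangle\le\langle(a'-a)^2F^2\rangle.\tag{13}$$

The infimum in (11) is attained at a field $f$ in the $\ell^2$ closure of the gradients, with $\|f\|_{\ell^2}\le C$. The same orthogonality argument gives $\gamma_e'-\gamma_e=\sum_{b\ne e}(a_b'-a_b)f_bf_b'$. Hence, if $a_b'\to a_b$ in probability, then $\gamma_e'\to\gamma_e$ and $J_e'\to J_e$ in mean square. The quantile coupling now proves the continuity of $k$.

For (12), attach to each bond independent variables $\alpha$ and $\beta$ with laws $\nu$ and $\mu$, and a uniform label in $[0,1]$. In medium $s$, use $\beta$ on the bonds with label at most $s$, and $\alpha$ elsewhere. For $s<s'$, the first identity in (13) and the first paragraph give

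$$\frac{D(\mu_{s'})-D(\mu_s)}{s'-s}=\Big\langle JJ'\frac{\beta-\alpha}{(\alpha+\gamma)(\beta+\gamma')}\Big\rangle.$$

So the derivative of $D(\mu_s)$ is $\langle J^2[(\alpha+\gamma)^{-1}-(\beta+\gamma)^{-1}]\rangle$, which is the inner integral in (12). ∎

The lower bound in Theorem 1 follows at once. Take two laws on $\{\lambda,\Lambda\}$, giving the weights $1/2$ and $1/2+\delta$ to $\Lambda$, with $\delta\le1/4$. By (12), their diffusion constants differ by at least $c\delta$. The trajectory is a function of the first $R$ listed marks. By Wald's identity and (10), the relative entropy between the two laws of these marks is at most $C\delta^2r$. When $\delta$ is a small multiple of $r^{-1/2}$, their total variation distance is at most $1/2$. Any estimator then has mean square error at least $c/r$ under one of them.

For the upper bound we compare $k_\nu$ with the time that the particle spends near a bond. Let $x$ be an end of $e$. Define $\Gamma_x$ as the minimum of $\mathcal E(u)$ subject to $u(x)=1$ and $u(z)=0$ for $|z-x|_\infty\ge L$. Let $\Gamma_x^\infty$ be its limit as $L\to\infty$. We fix $L\ge2$, depending only on $d,\lambda,\Lambda$, such that in every medium

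$$\Gamma_x\le\Gamma_x^\infty+\lambda/8.\tag{14}$$

For $d\le2$ this is possible by recurrence and comparison with the constant medium $\Lambda$, and then $\Gamma_x^\infty=0$. For $d\ge3$ take a finitely supported $u$ with $0\le u\le1$, $u(x)=1$ and $\mathcal E(u)\le\Gamma_x^\infty+\delta$. The Sobolev inequality shows that $\{u>\delta\}$ has at most $C\delta^{-6}$ sites. Restrict $(u-\delta)^+/(1-\delta)$ to the connected component of $x$ in this set. The result vanishes beyond distance $C\delta^{-6}$ and has energy at most $\mathcal E(u)/(1-\delta)^2$. A small $\delta$ gives (14).

Put $\Pi_\nu(t)=\mathbb E_\nu e^{-t\Gamma_x}$. By lattice symmetry it does not depend on the choice of $e$ and $x$.

**Lemma 2.** *If $S_\mu\le3S_\nu$ on $[0,t]$, then*

$$k_\mu(t)\le Ce^{\lambda t/8}\sqrt{\Pi_\nu(t)}.\tag{15}$$

*Proof.* Let $e=\{x,y\}$, and let $u$ be finitely supported with $u(x)-u(y)=1$. Its positive and negative parts satisfy $u^+(x)+u^-(y)\ge1$. Hence

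$$\mathcal E(u)\ge\mathcal E(u^+)+\mathcal E(u^-)\ge\Gamma_x^\infty u^+(x)^2+\Gamma_y^\infty u^-(y)^2\ge\tfrac12\min(\Gamma_x^\infty,\Gamma_y^\infty).$$

Together with (14), this gives

$$e^{-\gamma_et}\le e^{\lambda t/16}\big(e^{-t\Gamma_x/2}+e^{-t\Gamma_y/2}\big).\tag{16}$$

Let $B$ consist of $e$ and the finitely many bonds on which $\Gamma_x$ and $\Gamma_y$ depend. Obtain $a'$ from $a$ by resampling the rates in $B$. Subtracting the two equations in (A) and testing with the difference of their solutions yields
$\lambda\|F^m-F'^m\|_{\ell^2}\le\Lambda\|F'^m\|_{\ell^2(B)}$.
Letting $m\downarrow0$, we get $J_e^2\le C\sum_{b\in B}F_b'^2$. The right side is independent of $(a_b)_{b\in B}$ and has bounded mean. So (16) and Jensen's inequality give

$$k_\mu(t)\le Ce^{\lambda t/16}\sqrt{\Pi_\mu(t)}.$$

It remains to replace $\mu$ by $\nu$. The minimizer defining $\Gamma_x$ takes values in $[0,1]$. Rounding them to multiples of $1/\lceil1+t\rceil$ changes $t\mathcal E(u)$ by at most $C$. Thus $e^{-t\Gamma_x}\le C\sum_ue^{-t\mathcal E(u)}$, where $u$ runs over a deterministic set of at most $(3+t)^C$ admissible functions with values in $[0,1]$. For each of them, independence of the rates gives

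$$\mathbb E_\mu e^{-t\mathcal E(u)}=\prod_{b\ne e}S_\mu\big(t(\nabla_bu)^2\big)\le3^{|B|}\,\mathbb E_\nu e^{-t\mathcal E(u)}\le3^{|B|}\,\Pi_\nu(t).$$

Hence $\Pi_\mu(t)\le C(3+t)^C\Pi_\nu(t)$, and (15) follows. ∎

The next step shows that long waiting times are observed often enough. Write $Y_j=Y(j)$, $Y_0=R$ and $q_j=S_\nu(j)\Pi_\nu(j)$. Since $a_e$ and $\Gamma_x$ are bounded, $S_\nu$ and $\Pi_\nu$ decrease by at most a constant factor on any unit interval. In particular $q_j\ge e^{-Cj}$.

**Lemma 3.** *For $j\ge1$ and $p<\infty$,*

$$\Big\|\frac{rq_j}{1+Y_j}\Big\|_p\le C_p,\qquad\Big\|\frac{Y_{j-1}}{1+Y_j}\Big\|_p\le C_p.\tag{17}$$

*Proof.* Consider successive trials, each succeeding with conditional probability at least $q$. If $s_n$ counts the successes among the first $n$ trials, then

$$\big\|\sup_n\,nq/(1+s_n)\big\|_p\le C_p.\tag{18}$$

Indeed, by coupling we may take the trials independent, with success probability $q$. Then $n$ is at most the sum of the first $1+s_n$ geometric waiting times, and the maximal inequality for averages of i.i.d. variables gives (18).

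Tile the lattice by cubes of $(2L+1)^d$ sites, and start a trial whenever the particle enters a new tile. At that moment the bonds inside the tile have zero exposure, so their rates are conditionally i.i.d. with law $\nu$. In any medium, with probability at least $c$, the particle next follows a prescribed shortest path to the centre $x$. We call such an arrival a *probe*. Let $y$ be the next site in the direction of the last step, and let $e=\{x,y\}$. At a probe, all bonds at $y$ have zero exposure.

The trial succeeds if a probe occurs and $e$ then reaches exposure $j$ before it is crossed and before the particle is at distance $L$ from $x$. Until it crosses $e$, the particle moves as in the medium without $e$, independently of $P_e$. In that medium, the time spent at $x$ before reaching distance $L$ is exponential with rate $\Gamma_x$. The conditional probability of success is therefore at least $c\,\mathbb E e^{-j(a_e+\Gamma_x)}=cq_j$. At least $V/(2L+1)^d-2$ trials are finished by time $T$, and each success contributes to $Y_j$. Now (18) and (10) give the first bound.

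For the second bound, start a trial at the first moment in each sojourn at a site when the current value of $Y_{j-1}$ increases. The trial succeeds if the sojourn lasts one more time unit, which has conditional probability at least $e^{-2d\Lambda}$. At least $Y_{j-1}/(2d)-1$ trials are finished by time $T$, and each success contributes a different bond to $Y_j$. Apply (18) again. ∎

**Lemma 4.** *Under the law $\nu$, $\|\Delta(\nu)\|_p\le C_p$ for all $p<\infty$.*

*Proof.* It suffices to take $p>2$. Let $h=-S_\nu'/S_\nu\le\Lambda$, and set

$$Z(t)=A(t)-\int_0^tY(u)h(u)\,du,\qquad Z_j^*=\sup_{j-1\le t\le j}|Z(t)-Z(j-1)|.$$

Given the past trajectory, an uncrossed bond adjacent to the particle is crossed at rate $h(\ell_e)$. So the increment $Z(I)$ over a fixed interval $I\subset(j-1,j]$ is a martingale *as a function of the observation time*. Its jumps have size one, and its predictable variation is at most $\Lambda|I|Y_{j-1}$.

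Stop the observation when $Y_{j-1}$ first exceeds $2^m$. For $|I|\ge2^{-m}$, the Burkholder–Rosenthal inequality gives $\|Z(I)\|_p\le C_p(2^m|I|)^{1/2}$. The maximum over the dyadic intervals of length $2^{-i}$, $i\le m$, thus has norm at most $C_p2^{m/2}2^{-i(1/2-1/p)}$. This is summable in $i$. Within an interval of length $2^{-m}$, $Z$ can decrease by at most $\Lambda$, so its values there are controlled by those at the two ends. We conclude that

$$\big\|Z_j^*\,\mathbf 1\{Y_{j-1}\le2^m\}\big\|_p\le C_p2^{m/2}.$$

Using this with exponent $2p$, together with the Cauchy–Schwarz inequality, we find

$$\mathbb E\Big\{\Big(\frac{Z_j^*}{\sqrt{1+Y_{j-1}}}\Big)^p\Big\}\le C_p\sum_{m\ge0}\mathbb P\{2^{m-1}<Y_{j-1}\le2^m\}^{1/2}\le C_p\,j.$$

For the last inequality, the terms with $2^m\ge r$ decay geometrically by (10). So do those with $2^m\le rq_j$, by (17) and $Y_{j-1}\ge Y_j$. At most $Cj$ terms remain. The second bound in (17) now gives $\|Z_j^*/\sqrt{1+Y_j}\|_p\le C_p\sqrt j$.

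If $Y_j>0$, then $\hat H(t)+\ln S_\nu(t)=\int_0^tdZ/Y$ for $t\le j$. Since $1/Y$ is nondecreasing, this integral is at most $\sum_{i\le j}2Z_i^*/Y_i$ in absolute value. Hence $\Delta(\nu)\le C\sum_ii^{-2}Z_i^*/\sqrt{1+Y_i}$, which proves the lemma. ∎

We can now finish the proof of Theorem 1. By Lemmas 3 and 4, all moments of

$$U=1+\Delta(\nu)+\sup_{j\ge1}\frac1j\Big(\frac{rq_j}{1+Y_j}\Big)^{1/2}$$

are bounded uniformly in $\nu$ and $T$. The sequence $\eta_j=4U^2j^3/\sqrt{rq_j}$ increases to infinity. Let $j_*\ge0$ be the last index with $\eta_{j_*}\le1$. For $1\le j\le j_*$ we have $1+Y_j\ge rq_j/(Uj)^2\ge16$. Since $\Delta(\hat\nu)\le\Delta(\nu)$, it follows that

$$\sup_{t\le j}|\ln S_{\hat\nu}(t)-\ln S_\nu(t)|\le\frac{2j^2\Delta(\nu)}{\sqrt{Y_j}}\le\eta_j.\tag{19}$$

Thus every mixture $\mu_s$ of $\nu$ and $\hat\nu$ satisfies (15) on $[0,j_*]$. We claim that, for $k=k_{\mu_s}$,

$$\int_0^\infty e^{\lambda t/8}\,k(t)\,|S_{\hat\nu}(t)-S_\nu(t)|\,dt\le\frac{CU^2}{\sqrt r}.\tag{20}$$

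For $j\le j_*$, the interval $[j-1,j]$ contributes at most

$$Ce^{\lambda j/4}\sqrt{\Pi_\nu(j)}\,S_\nu(j)\,\eta_j\le\frac{CU^2}{\sqrt r}\,j^3e^{\lambda j/4}\sqrt{S_\nu(j)}\le\frac{CU^2}{\sqrt r}\,j^3e^{-\lambda j/4}.\tag{21}$$

The factor $\Pi_\nu$ has cancelled, and the bound is summable. For $t>j_*$ we use $k(t)\le k(j_*)$ and $S(t)\le S(j_*)e^{-\lambda(t-j_*)}$, valid for both laws. This range contributes at most $Ce^{\lambda j_*/4}\sqrt{\Pi_\nu(j_*)}\,S_\nu(j_*)$. Because $\eta_{j_*+1}>1$, it is bounded by a constant times (21) with $j=j_*+1$. This proves (20). By (12), $|\hat D-D(\nu)|\le CU^2/\sqrt r$, and Theorem 1 follows. ∎

We pass to the exact constants, and assume $d\le2$. Now $\Gamma_x\le\lambda/8$, so the function $k\equiv1$ also obeys the bound (15), and hence (20). Put $\varrho=8\pi D$ for $d=2$. For $d=1$, let $\varrho$ be $\sqrt{2D}$ times the range of a standard Brownian motion on $[0,1]$.

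**Lemma 5.** *For fixed $K$, the number $R_K$ of touched bonds with $\ell_e<K$ satisfies $\mathbb ER_K=o(r)$, uniformly in $\nu$. For each $\nu$,*

$$\big(\Sigma(\psi_\nu)/\sqrt r,\;R/r\big)\to\big(\sqrt{v\varrho}\,\mathcal N,\;\varrho\big)\quad\text{in law},\tag{22}$$

*where $\mathcal N$ is standard normal and independent of $\varrho$. Moreover $v\,\mathbb E\{1/\varrho\}=\mathcal V(\nu)$.*

*Proof.* The time spent at a site before leaving a large cube around it is exponential. By recurrence, its rate tends to zero as the cube grows, uniformly in the medium. The exit time from a fixed cube is uniformly tight. So, given $\epsilon>0$, there is a time $t_1$ within which a newly visited site is occupied for a duration $K$ with probability at least $1-\epsilon$. Hence $\mathbb ER_K\le C(\epsilon r+1+t_1)$, which proves the first claim.

For $d=1$ the touched bonds form an interval. The convergence in (C) holds in almost every medium, with a limit that does not depend on the medium. The rescaled ends of the interval are therefore asymptotically independent of the two-sided partial sums of $\psi_\nu(a_e)$. Donsker's theorem gives (22). Feller's density [22] shows that the $z$th moment of the Brownian range is

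$$4\pi^{-1/2}\,2^{z/2}\,\Gamma\!\Big(\frac{z+1}2\Big)(1-2^{2-z})\,\zeta(z-1).$$

This holds first for $z>2$, and then for all $z$ by analytic continuation. The limit at $z=-1$ is $7\sqrt2\,\zeta(3)/\pi^{5/2}$, which gives (7).

For $d=2$ it suffices, by Anscombe's theorem, to prove $R/r\to8\pi D$ in probability. This is the disordered version of the Dvoretzky–Erdős law [23]. Write $\mathbb E^a$ for the mean in a fixed medium. Decomposing at first visits gives

$$\mathbb E^a\!\sum_{x\text{ visited}}g_T(x)\ge T,\qquad\mathbb E^a\!\sum_{x\text{ visited}}g_{\epsilon T}(x)\le(1+\epsilon)T.$$

Since $g_T-g_{\epsilon T}\le C\ln(1/\epsilon)$, the first mean is $T(1+o(1))$, uniformly in $a$. Call $x$ bad if $|4\pi Dg_T(x)/\ln T-1|>\epsilon$. By (C) and stationarity, the mean time spent at bad sites before $2T$ is $o(T)$. As $g_T\ge c\ln T$, the mean number of bad sites visited before $T$ is $o(r)$. It follows that $\mathbb E^aV/r\to4\pi D$ in $L^1$.

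Cut $[0,T]$ into $n$ equal blocks, and let $V_i$ count the sites visited in block $i$. The sum $\sum_iV_i$ is at least $V$ and has the same asymptotic mean, so the difference is $o(r)$ in $L^1$. By stationarity, the conditional mean of $V_i$ given the medium and the earlier blocks is $4\pi Dr/n+o(r)$ in $L^1$. The deviations from these means are orthogonal, with total variance at most $Cr^2/n$ for large $T$. Letting $T$ and then $n$ grow, we get $V/r\to4\pi D$.

Finally, $2R-4V$ counts the bonds with exactly one visited end. These are uncrossed, so by (9) their mean number is at most $\mathbb ER_K+e^{-\lambda K}\mathbb ER$ for every $K$. Hence $R=2V+o(r)$ in $L^1$. ∎

Most touched bonds are thus observed for a long time. The others cannot simply be discarded, because whether a bond is observed for long depends on its rate. We complete their records instead. Fix $K\ge1$, and let $p(m)=\mathbb P_\nu\{P_e(K)=m\}$. In the following construction, all symbols $O_P$ and $o_P$ are uniform in $\nu$.

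We first need a rough estimate of $p$. Consider the probes of Lemma 3 that occur before $T-K$. Let $B_m$ count those after which the particle stays in $\{x,y\}$ for a time $K$ and makes exactly $m$ jumps in that time. Let $M(u)$ count those after which it makes no jump for a time $u$. Let $\sigma_m$ be the law of the time spent at $x$ when $m$ jump times are placed independently and uniformly in $[0,K]$. Define

$$\bar p(m)=\frac{B_m}{\int M(u)\,w_{\hat\nu}(u)\,\sigma_m(du)},\qquad w_\mu(u)=\frac{S_\mu(K-u)^{2d-1}}{S_\mu(u)}.$$

At a given probe, let $\Phi(u)$ be the conditional mean of $\exp(-u\sum_{b\ni x,\,b\ne e}a_b)$. The bonds at $y$ have zero exposure. So the probe contributes to $M(u)$ with probability $\Phi(u)S_\nu(u)$, and to $B_m$ with probability
$p(m)\int\Phi(u)S_\nu(K-u)^{2d-1}\sigma_m(du)$.
Its outcome is known before the next probe. Therefore $B_m-p(m)\int Mw_\nu\,d\sigma_m$ is a sum of martingale differences, with second moment at most $C_K\,p(m)\,r$.

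By (19), $\sup_{u\le K}|w_{\hat\nu}-w_\nu|=O_P(r^{-1/2})$. The denominators of $\bar p$ are all at least $c_KM(K)$, and $r/M(K)=O_P(1)$ by (18) and (10). We set $\bar p=0$ if $M(K)=0$. Since $p(m)\le(\Lambda K)^m/m!$, we obtain

$$\sum_m2^m|\bar p(m)-p(m)|=O_P(r^{-1/2}).\tag{23}$$

Let $p_e$ be the law of $P_e(K)$ given the trajectory. If $\ell_e\ge K$, it is a known point mass, and we set $\bar p_e=p_e$. Otherwise

$$p_e(m)\propto p(m)\binom m{N_e}\Big(1-\frac{\ell_e}K\Big)^{m-N_e}.$$

In this case define $\bar p_e$ by the same formula with $\bar p$ in place of $p$, taking any fixed probability law if all the weights vanish. Comparing the two normalized vectors gives

$$\sum_{e\text{ touched}}\|\bar p_e-p_e\|_{\ell^1}\le2\sum_m|\bar p(m)-p(m)|\,Q_m,\qquad Q_m=\sum_{e\text{ touched},\ \ell_e<K}\frac{p_e(m)}{p(m)}.\tag{24}$$

By (9), $\mathbb EQ_m\le\mathbb ER$. For fixed $m$ we also have $\mathbb EQ_m\le\mathbb ER_K/p(m)=o(r)$. So $\sum_m2^{-m}Q_m=o_P(r)$, and by (23) the left side of (24) is $o_P(\sqrt r)$.

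Now put

$$\tilde S(t)=\frac1R\sum_{e\text{ touched}}\sum_m\bar p_e(m)\Big(1-\frac tK\Big)^m\quad(t\le K),$$

and $\tilde S=S_{\hat\nu}$ for $t>K$. We compare it with the unobservable function $S^*(t)=R^{-1}\sum_{e\text{ touched}}e^{-a_et}$.

Replacing $\bar p_e$ by $p_e$ changes $\tilde S$ by $o_P(r^{-1/2})$, uniformly on $[0,K]$. The inner sum then becomes the conditional mean of $G_t=(1-t/K)^{P_e(K)}$. The marks are conditionally independent, so replacing these means by $G_t$ itself changes $R\tilde S(t)$ by a variable with second moment at most $\mathbb ER_K=o(r)$. Given $a_e=a$, the variable $G_t$ has mean $e^{-at}$ and variance

$$e^{-2at}\big(e^{at^2/K}-1\big)\le at^2e^{-at}/K.$$

By (9), $\int_0^K\|\Sigma(G_t-e^{-at})\|_2\,dt\le C\sqrt{r/K}$. Finally, (9) and (20) show that

$$\int_0^\infty e^{\lambda t/8}\big(|S^*-S_\nu|+|S_{\hat\nu}-S_\nu|\big)\,dt=O_P(r^{-1/2}),\tag{25}$$

which controls the range $t>K$. Altogether,

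$$\sqrt r\int_0^\infty|\tilde S-S^*|\,dt\le o_P(1)+K^{-1/2}O_P(1),$$

where the last $O_P(1)$ is also uniform in $K$. We may therefore let $K$ grow with $T$, deterministically and slowly enough that the left side is $o_P(1)$.

The corrected estimate is

$$D^*=\hat D+\int_0^\infty k_{\hat\nu}(t)\,[S_{\hat\nu}(t)-\tilde S(t)]\,dt.\tag{26}$$

Let $\bar k=\int_0^1k_{\mu_s}ds$, with $\mu_s$ the mixtures of $\nu$ and $\hat\nu$. Lemma 1 gives the exact identity

$$\begin{aligned}D^*-D(\nu)={}&\int k_\nu(S_\nu-S^*)+\int k_{\hat\nu}(S^*-\tilde S)\\&+\int(k_{\hat\nu}-k_\nu)(S_\nu-S^*)+\int(\bar k-k_{\hat\nu})(S_\nu-S_{\hat\nu}).\end{aligned}$$

The first term is $\Sigma(\psi_\nu)/R$, and the second is $o_P(r^{-1/2})$. For the other two, note that $\sup_{t\le1}|S_\mu-S_\nu|$ metrizes the compact set $\mathcal P$. So (19) and the continuity of $k$ give $\sup_{s,t}e^{-\lambda t/8}|k_{\mu_s}(t)-k_\nu(t)|=o_P(1)$. By (25), both terms are $o_P(r^{-1/2})$.

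To obtain convergence in mean square, let $\tilde D$ be the point nearest to $D^*$ in the interval $\hat D\pm\beta/\sqrt r$. Then

$$\sqrt r\,\Big|\tilde D-D-\frac{\Sigma(\psi_\nu)}R\Big|\le\min\big(o_P(1),2\beta\big)+\Big(\sqrt r\,\Big|\hat D-D-\frac{\Sigma(\psi_\nu)}R\Big|-\beta\Big)^+.$$

We have shown that $\sqrt r(\hat D-D)$ is bounded in $L^4$. So is $\sqrt r\,\Sigma(\psi_\nu)/R$, by Burkholder's inequality and (10). Letting $\beta$ grow slowly with $T$, we arrive at

$$\sup_{\nu\in\mathcal P}\;r\,\mathbb E_\nu\Big\{\Big(\tilde D-D(\nu)-\frac1R\sum_{e\text{ touched}}\psi_\nu(a_e)\Big)^2\Big\}\to0.\tag{27}$$

Suppose now that the marks of all touched bonds are revealed. The log-likelihood ratio of $\nu^\theta$ to $\nu$ is

$$\sum_{e\text{ touched}}\ln\Big(1+\frac{\theta\psi_\nu(a_e)}{\sqrt r}\Big)=\theta\,\frac{\Sigma(\psi_\nu)}{\sqrt r}-\frac{\theta^2}2\frac{vR}r+o_P(1).$$

If $v>0$, Lemma 5 allows us to apply (D) with $I=v\varrho$. By Lemma 1, $\sqrt r\,[D(\nu^\theta)-D(\nu)]\to\theta v$ uniformly for bounded $\theta$. This gives the lower bound $v^2\,\mathbb E\{1/(v\varrho)\}=\mathcal V(\nu)$.

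By (27) and (D), along any bounded sequence of values of $\theta$, the error $\sqrt r\,[\tilde D-D(\nu^\theta)]$ converges in law under $\nu^\theta$ to $\sqrt{v/\varrho}\,\mathcal N$. Its square is uniformly integrable, by (27) and the $L^4$ bound. Its second moment therefore tends to $\mathcal V(\nu)$. If $v=0$, both claims follow directly from (27). This proves Theorem 2. ∎

Lastly, we return to fits of the square displacement and prove Theorem 3. We may take $\omega$ symmetric. With $W(s,t)=\omega([s,T]\times[t,T])$, the estimator (8) becomes a sum over the jumps $\delta X$ of the walk:

$$D_f=\sum_tW(t,t)+2\sum_{s<t}W(s,t)\,\delta X_s\cdot\delta X_t.$$

Put $w(u)=2\int_0^{T-u}W(s,s+u)\,ds$ for $u\le T$, and $w(u)=0$ for $u>T$. Let $\varepsilon^2$ be the worst-case mean square error. We may assume $\varepsilon^2\le\ln T/T$.

In the constant medium $\nu=\delta_b$, the two sums are uncorrelated. The second has variance $16db^2\iint_{s<t}W^2\ge4db^2\|w\|_2^2/T$. Hence

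$$\Omega:=1+\|w\|_2^2\le1+CT\varepsilon^2.\tag{28}$$

We will show that a small bias forces $\Omega\ge c\ln T$.

Let $\nabla$ now act on functions of the medium by shifts. The medium seen from the particle has generator $-\mathcal L$, where $\mathcal L=\nabla^*a\nabla$. Let $\mathfrak d=\sum_{|z|=1}a_{\{0,z\}}z$ be the local drift, and put $\mathcal C(u)=\mathbb E\{\mathfrak d\cdot e^{-u\mathcal L}\mathfrak d\}\ge0$. By stationarity and the symmetry of the rates, the correlation density of two jumps at lag $u$ is $-\mathcal C(u)$. Writing $\bar a$ for the mean rate, we get

$$\mathbb ED_f=2d\bar a\int_0^TW(t,t)\,dt-\int_0^\infty w\,\mathcal C\,du,\qquad D=\bar a-\frac1d\int_0^\infty\mathcal C\,du.$$

Take $b$ in the middle third $I$ of $[\lambda,\Lambda]$, and let $a_e=b+\eta\chi_e$, with independent fair signs $\chi_e$ and $\eta=T^{-1/6}$. Subtracting the biases in this medium and in the constant medium gives

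$$\Big|\int_0^\infty(w-1/d)\,\mathcal C\,du\Big|\le2\varepsilon.\tag{29}$$

If $\mathcal L$ is replaced by $b\nabla^*\nabla$, then $\mathcal C(u)$ becomes $\eta^2\kappa(bu)$, where

$$\kappa(u)=\int_{[-\pi,\pi]^d}E(q)\,e^{-uE(q)}\frac{dq}{(2\pi)^d},\qquad E(q)=\sum_{i=1}^d(2-2\cos q_i).$$

This function is bounded and positive, with integral one. To bound the error, note that $\lambda\nabla^*\nabla\le\mathcal L\le4d\Lambda$. Hence $\|\nabla(z+\mathcal L)^{-1}\nabla^*\|\le C/(1+|z|)$ for $\mathrm{Re}\,z>0$, and the same holds for $b\nabla^*\nabla$. Each component of $\mathfrak d$ is $\eta\nabla^*$ applied to a bounded field. By the resolvent identity, the Laplace transform of $\mathcal C(u)-\eta^2\kappa(bu)$ is at most $C\eta^3/(1+|z|)^2$ in modulus. So both the integral of this difference and, by Plancherel's theorem, its $L^2$ norm are $O(\eta^3)$.

Consider the function

$$\mathcal G(z)=\int_0^\infty w(u)\,\kappa(zu)\,du-\frac1{d\,z},$$

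which is analytic for $\mathrm{Re}\,z>0$. By (28) and (29), for $b\in I$ and large $T$,

$$|\mathcal G(b)|\le C\big(\varepsilon/\eta^2+\eta\sqrt\Omega\big)\le T^{-1/7}.$$

The integral in $\mathcal G$ is at most $C\sqrt{\Omega/\mathrm{Re}\,z}$ in modulus. Put $b_0=c_0/\Omega$, with a small constant $c_0<\lambda/2$. Then $|b_0\mathcal G(b_0)|\ge1/(2d)$, while $|b_0\mathcal G|\le C$ on the half-plane $\mathrm{Re}\,z>b_0/2$.

In this half-plane, the harmonic measure of the slit $I$ seen from $b_0$ is at least $cb_0$. To see this, compare it with $\int_I\ln|(z+b-b_0)/(z-b)|\,db$. That function is bounded by $C$, is harmonic off $I$, vanishes on the boundary line, and is at least $cb_0$ at $z=b_0$. The two-constants theorem now gives $1/(2d)\le CT^{-cb_0}$, that is, $\Omega\ge c\ln T$. With (28), this proves Theorem 3. ∎

In summary, for independent bond disorder of bounded contrast, the best worst-case mean square error for $D$ is of the order of the inverse number of visited sites. For $d=1,2$, the $1/T$ law of pure Brownian motion is out of reach of every method, and (7) gives the exact limit. For $d\ge3$ the $1/T$ law survives, although square displacement fits with deterministic weights miss it. The lower bounds also apply to data that are sampled in frames or corrupted by independent localization errors, since such data carry less information. The estimators, however, use the exact jump record and the independence of the bonds. Their extension to degraded data, and the exact constant for $d\ge3$, are not settled here.

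---

[1] Y. M. Wang, R. H. Austin and E. C. Cox, Phys. Rev. Lett. **97**, 048302 (2006).

[2] M. J. Saxton and K. Jacobson, Annu. Rev. Biophys. Biomol. Struct. **26**, 373 (1997).

[3] M. Goulian and S. M. Simon, Biophys. J. **79**, 2188 (2000).

[4] D. Boyer, D. S. Dean, C. Mejía-Monasterio and G. Oshanin, arXiv:1211.1151 (2012).

[5] X. Michalet and A. J. Berglund, Phys. Rev. E **85**, 061916 (2012).

[6] D. Boyer, D. S. Dean, C. Mejía-Monasterio and G. Oshanin, Phys. Rev. E **85**, 031136 (2012).

[7] J.-P. Bouchaud and A. Georges, Phys. Rep. **195**, 127 (1990).

[8] O. Aalen, Ann. Statist. **6**, 701 (1978).

[9] O. Adelman and N. Enriquez, Israel J. Math. **142**, 205 (2004).

[10] F. Comets, M. Falconnet, O. Loukianov, D. Loukianova and C. Matias, Stochastic Process. Appl. **124**, 268 (2014).

[11] R. Diel and M. Lerasle, arXiv:1606.03848.

[12] A. Gloria and J.-C. Mourrat, arXiv:1103.4591.

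[13] A.-C. Egloffe, A. Gloria, J.-C. Mourrat and T. N. Nguyen, arXiv:1211.1834.

[14] S. Kirkpatrick, Rev. Mod. Phys. **45**, 574 (1973).

[15] J.-C. Mourrat, J. Math. Pures Appl. **103**, 68 (2015); M. Duerinckx and A. Gloria, Arch. Ration. Mech. Anal. **220**, 297 (2016).

[16] R. D. Gill, Z. Wahrsch. Verw. Gebiete **53**, 97 (1980); T. Sellke and D. Siegmund, Biometrika **70**, 315 (1983).

[17] C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. **104**, 1 (1986).

[18] D. W. Stroock and W. Zheng, Ann. Inst. H. Poincaré Probab. Statist. **33**, 619 (1997).

[19] V. Sidoravicius and A.-S. Sznitman, Probab. Theory Relat. Fields **129**, 219 (2004).

[20] S. Andres and P. A. Taylor, arXiv:1907.05311, Theorem 1.5.

[21] P. Jeganathan, Sankhyā A **44**, 173 (1982); L. Le Cam and G. L. Yang, *Asymptotics in Statistics*, 2nd ed. (Springer, 2000), Ch. 6.

[22] W. Feller, Ann. Math. Statist. **22**, 427 (1951).

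[23] A. Dvoretzky and P. Erdős, in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (1951), p. 353.
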